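# On the number of turns of the central path and the identification of the optimal partition for semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal partition of a semidefinite optimization problem is read off the central path by observing which eigenvalues stay constant and which are proportional to the barrier parameter. In this paper, we determine how often an eigenvalue can pass from one behavior to the other. For every large $n$, we construct a strictly feasible problem of order $n$, with integer data bounded by an absolute constant, in which one eigenvalue does so $2^{\Omega(n^2)}$ times. Each behavior persists over a doubly exponentially long range of the parameter. No strictly feasible problem has more than $2^{O(n^2)}$ such turns, and for linear optimization the bound is $2^{O(n)}$. Consequently, a method that follows the path from the analytic center can need $2^{\Omega(n^2)}$ iterations before the known eigenvalue bounds identify the partition. This covers all self-concordant barriers and neighborhoods whose parameters are at most exponential. It also covers curved steps that stay in the neighborhood, including geodesics and polynomial or fractional-power predictors with $2^{o(n^2)}$ terms.

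**Key words.** Semidefinite optimization, Optimal partition, Central path, Interior point methods, Iteration lower bounds

**AMS subject classifications.** 90C22, 90C51

## 1. Introduction

A semidefinite optimization (SDO) problem of order $n$ is specified by symmetric $n\times n$ matrices $C,A^1,\dots,A^m$ and a vector $b\in\mathbb R^m$. Writing $U\bullet V:=\operatorname{tr}(U^TV)$, the primal and dual problems are

$$(P)\quad \min\{C\bullet X \mid A^i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(D)\quad \max\Big\{b^Ty \ \Big|\ S_y:=C-\sum_{i=1}^m y_iA^i\succeq0\Big\}.$$

Diagonal data give linear optimization (LO). Our standing assumptions are that the $A^i$ are linearly independent and that both problems are strictly feasible. Then for each $\mu>0$ exactly one feasible triple $(X(\mu),y(\mu),S(\mu))$ satisfies $XS=\mu I$. These triples form the central path, which guides interior point methods (IPMs) to a maximally complementary solution [6].

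For LO and sufficient linear complementarity problems, a sufficiently accurate iterate reveals the optimal partition and can be rounded to an exact solution [18, 7]. Mohammad-Nezhad and Terlaky [11] carried the identification step over to SDO. They separate the eigenvalues of a central solution once $\mu$ is small relative to a condition number $\sigma$. Since $\sigma$ can be doubly exponentially small, as in Khachiyan's example [15, 13], their iteration bound is exponential.

A small $\sigma$ need not be an obstacle in itself. A superlinearly convergent method reaches doubly exponential accuracy in few steps. For instance, under a regularity condition on its predictor, the higher-order method of Mohammad-Nezhad, Sampourmahani, and Terlaky [10] needs $O(\log\log(1/\epsilon))$ further iterations after entering its local regime, without strict complementarity. Steps along geodesics of the cone have also been proposed [14]. The cost of identification therefore depends on how often the path changes its behavior before the final regime begins.

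For LO the answer is known. Allamigeon, Benchimol, Gaubert, and Joswig [1] constructed central paths with $2^{\Omega(n)}$ turns, using data of exponential bit length. Allamigeon, Gaubert, and Vandame [3] extended the exponential lower bound to all self-concordant barriers. Conversely, the IPM of Allamigeon, Dadush, Loho, Natura, and Végh [2] takes at most $2^nn^{O(1)}$ iterations for arbitrary data. For SDO, Basu and Mohammad-Nezhad [4] bounded the degree of the tail of the central path by $2^{O(m+n^2)}$. The best published lower bound on the number of turns that we know is the one inherited from LO.

In this paper, we show that the worst-case number of turns for SDO is $2^{\Theta(n^2)}$, and that this order is attained with bounded integer data (Theorems 4 and 13). We deduce that path-following methods with curved steps of complexity $2^{o(n^2)}$ need $2^{\Omega(n^2)}$ iterations to reach an accuracy $\epsilon>\sigma$ with $\log\log(1/\epsilon)=O(n^2)$ (Theorem 16). For these methods the LO bound has no counterpart in SDO, even if a power of $\log\log(1/\epsilon)$ is allowed as a factor.

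In [1], every doubling of the number of turns uses new inequalities. We perform $q^2$ doublings within a bounded number of blocks of order $O(q)$. The blocks form a moment relaxation in the spirit of [9], in which all doublings share one error term. The main point is to bound that term by its own square root. We arrange scalar products inside a matrix product along arithmetic progressions, an idea that goes back to Ruzsa and Szemerédi [16] and to Strassen [17].

Section 2 defines turns and proves the upper bound. Section 3 introduces the building blocks, and Section 4 assembles them using large coefficients. Section 5 removes the large coefficients, and Section 6 derives the iteration bound.

We write $\lambda_{[i]}$ for the $i$th largest eigenvalue and $\|\cdot\|$ for the Euclidean or Frobenius norm. LMI stands for linear matrix inequality. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We need special cases of two known results.

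**Lemma 1** (Theorem 1.1 in [8]). *Let a compact subset of $\mathbb R^k$, $k\ge2$, be defined by $l$ equations and weak inequalities of degree at most two. Suppose that their coefficients are integers of absolute value at most $L$, where $L\ge 2k+2l$. If the minimum of a coordinate over the set is positive, then it is at least $(2^{k+4}L)^{-k4^k}$.*

**Lemma 2** (Theorem 14.16 in [5]). *Consider a real polynomial of degree at most six in $k+2$ variables. The projection of its real zero set onto two coordinates has a quantifier-free description by polynomials whose number and degrees are $2^{O(k)}$.*

## 2. Turns of the central path

Let $|B|$ and $|N|$ be the largest ranks of an optimal $X$ and an optimal $S$. The condition number of [11] is

$$\sigma:=\min\Big\{\max_{X\text{ optimal}}\lambda_{[|B|]}(X),\ \max_{S\text{ optimal}}\lambda_{[|N|]}(S)\Big\},$$

where a term is omitted if its rank is zero. The bounds of [11] place the eigenvalues of $S(\mu)$ in the part $N$ of the optimal partition above $\sigma/n$, and those in the part $B$ below $n\mu/\sigma$. They separate the two parts only when $\mu<\sigma^2/n^2$.

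A turn is a range of $\mu$ on which an eigenvalue first imitates $N$ and then imitates $B$.

**Definition 3.** *Let $z(\mu)$ be a continuous function that is an eigenvalue of $S(\mu)$ for every $\mu>0$. It has a $\Lambda$-turn at $\bar\mu$ if, for some $\bar z>0$,*

$$\bar z\le\frac{z(\mu)}{\min\{1,\mu/\bar\mu\}}\le80n\,\bar z,\qquad \mu\in[\bar\mu/\Lambda,\ \Lambda\bar\mu].$$

*When turns are counted, these intervals must be pairwise disjoint.*

**Theorem 4.** *Let $\Lambda>(80n)^2$. Under the standing assumptions, $z(\mu)$ has at most $2^{O(n^2)}$ $\Lambda$-turns. If the data are block diagonal with blocks of order at most $k$, the bound is $2^{O(nk)}$.*

*Proof.* Put $t=\sqrt\mu$ and $\phi=z(\mu)/t$. At the center of a turn, $\phi$ is larger than at both ends of its interval. It thus suffices to bound the number of intervals of monotonicity of $\phi$.

Add to the linear equations of $(P)$ and $(D)$ the equations

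$$S=QQ^T,\quad XS=t^2I,\quad t=r^2,\quad rr'=1,\quad Sv=t\phi v,\quad \|v\|^2=1.$$

The sum of their squares has degree six and $O(nk)$ variables, since $X$, $S$, and $Q$ may be taken block diagonal. The projection of its zero set onto $(t,\phi)$ has finite fibers over $t$, and hence empty interior. By Lemma 2, it lies on a plane algebraic curve of degree $d=2^{O(nk)}$.

By Bézout's theorem, the reduced curve has $O(d^2)$ singular points. Outside its horizontal and vertical line components, it has $O(d^2)$ points with a horizontal or vertical tangent. Between the corresponding values of $t$, the function $\phi$ is monotone. The general case is $k=n$. $\square$

## 3. Many products in a small LMI

From now on $q$ is a sufficiently large integer and $K:=q^2$. An LMI is *small* if it has order $O(q)$, has $O(q^2)$ variables, and has integer data of absolute value $O(1)$. A set is *representable* if it is a coordinate projection of the solution set of a small LMI. A map is representable if its graph is.

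A bounded number of representable conditions can be combined block diagonally. A vector $u$ of length $O(q^2)$ can be arranged, with extra zeros, in a square matrix $U$ of order $O(q)$. The constraint $\|u\|^2\le zx$, which always includes $z,x\ge0$, is then represented by

$$\begin{pmatrix}zI&U\\U^T&F\end{pmatrix}\succeq0,\qquad \operatorname{tr}F\le x. \tag{1}$$

Taking $z=x=0$ shows that any $O(q^2)$ linear equations with bounded integer coefficients are representable.

### 3.1. A relaxation of the matrix product

Let $\mathcal C$ be the cone of tuples $(z,U,V,Z,\alpha,\beta)$ for which there are symmetric matrices $F_1,F_2$ with

$$\begin{pmatrix}zI&U&V\\U^T&F_1&Z\\V^T&Z^T&F_2\end{pmatrix}\succeq0,\qquad \operatorname{tr}F_1\le\alpha,\qquad \operatorname{tr}F_2\le\beta. \tag{2}$$

**Lemma 5.** *The cone $\mathcal C$ contains $(1,U,V,U^TV,\alpha,\beta)$ whenever $\alpha\ge\|U\|^2$ and $\beta\ge\|V\|^2$. For every element of $\mathcal C$ and every matrix $\hat U$,*

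$$\|Z-\hat U^TV\|^2\le\big(\alpha-2\hat U\bullet U+z\|\hat U\|^2\big)\,\beta,$$

*and both factors on the right are nonnegative.*

*Proof.* For the first claim, take $F_1=U^TU$ and $F_2=V^TV$. For the second, a congruence applied to (2) gives

$$\begin{pmatrix}F_1-\hat U^TU-U^T\hat U+z\hat U^T\hat U& Z-\hat U^TV\\ (Z-\hat U^TV)^T&F_2\end{pmatrix}\succeq0.$$

The square of each entry of the off-diagonal block is at most the product of the two corresponding diagonal entries. Sum over all entries. $\square$

### 3.2. Arrangement of the entries

Consider the $K$ labels $e=(i,\delta)\in\{1,\dots,q\}^2$. Number them $1,\dots,K$ in order of nondecreasing $\delta=\delta(e)$, and identify each label with its number. Put $\pi_k(e):=i+k\delta$ for $k=0,1,2$. Any two of these three numbers determine $e$.

For $u\in\mathbb R^K$ and $k\ne l$, let $M_{kl}(u)$ be the matrix of order $3q$ with $u_e$ in position $(\pi_k(e),\pi_l(e))$ and zeros elsewhere. Thus $\|M_{kl}(u)\|=\|u\|$. Define

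$$\Phi(u,v)_e:=\big(M_{10}(u)^TM_{12}(v)\big)_{\pi_0(e),\pi_2(e)},\qquad \Psi(u,v)_e:=\big(M_{02}(u)^TM_{01}(v)\big)_{\pi_2(e),\pi_1(e)}.$$

**Lemma 6.** *Each of $\Phi(u,v)_e$ and $\Psi(u,v)_e$ is the sum of $u_ev_e$ and fewer than $q$ cross terms $u_fv_{f'}$.*

1. *In a cross term of $\Phi$, $\delta(e)$ lies strictly between $\delta(f)$ and $\delta(f')$.*
2. *In a cross term of $\Psi$, $\delta(f)$ lies strictly between $\delta(e)$ and $\delta(f')$.*

*The same order relations hold for the labels themselves.*

*Proof.* A term of $\Phi(u,v)_e$ satisfies $\pi_0(f)=\pi_0(e)$, $\pi_1(f)=\pi_1(f')$, and $\pi_2(f')=\pi_2(e)$. Hence $2\delta(e)=\delta(f)+\delta(f')$.

A term of $\Psi(u,v)_e$ satisfies $\pi_2(f)=\pi_2(e)$, $\pi_0(f)=\pi_0(f')$, and $\pi_1(f')=\pi_1(e)$. Hence $2\delta(f)=\delta(e)+\delta(f')$.

In both cases $\delta(f)$ determines the term, and $\delta(f)=\delta(e)$ gives $f=f'=e$. $\square$

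We write $(z,u,v,w,\alpha,\beta)\in\mathcal C_\Psi$ if $(z,M_{02}(u),M_{01}(v),Z,\alpha,\beta)\in\mathcal C$ for some $Z$ having $w_e$ in position $(\pi_2(e),\pi_1(e))$ for every $e$. Lemma 5 then gives, for all $\hat u\in\mathbb R^K$,

$$\|w-\Psi(\hat u,v)\|^2\le\big(\alpha-2\hat u^Tu+z\|\hat u\|^2\big)\beta. \tag{3}$$

## 4. A cone with a staircase profile

Put $J:=2^K$ and $\Lambda:=2^J$. Fix numbers with

$$\gamma_K\ge\Lambda^8,\qquad \gamma_j\ge\gamma_{j+1}^{128},\quad j=1,\dots,K-1, \tag{4}$$

and let $\Gamma:=\operatorname{Diag}(\gamma_1,\dots,\gamma_K)$. With each $\chi\in\{\pm1\}^K$ we associate a vector $\theta\in\mathbb R^K$ and a *scale* $s$ by

$$\theta_j:=\prod_{i<j}\gamma_i^{\chi_i},\qquad s:=\prod_{i\le K}\gamma_i^{\chi_i}.$$

By (4),

$$s=\theta_j\gamma_j^{\chi_j}t_j,\qquad \gamma_j^{-1/127}\le t_j\le\gamma_j^{1/127},\qquad t_K=1. \tag{5}$$

In particular, any two of the $J$ scales differ by a factor of at least $\gamma_K$.

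### 4.1. The constraints

The variable $\xi$ has the following components, where $a$ is an integer and $\omega\in\{\pm1\}$:

- scalars $z$ and $x_a$, for $|a|\le3$;
- vectors $v^{a,\omega}\in\mathbb R^K$, for $|a|\le3$, where $v^{0,-1}$ abbreviates $z\mathbf 1-v^{0,1}$;
- vectors $w^{a,\omega}\in\mathbb R^K$, for $-3\le a\le2$.

It helps to picture a measure on sign vectors with mass $z$. Then $x_a$ is the integral of $s^{2a}$, and $v_j^{a,\omega}$ is the integral of $\theta_j^a$ over the event $\chi_j=\omega$. For $a=1,2$, the integral of $\theta_j^a$ corresponds to $p_j^{(a)}$, where

$$p^{(a)}_1:=z,\qquad p^{(a)}_{j+1}:=\sum_{\omega}\big(\Gamma^{\omega a}v^{a,\omega}\big)_j,\quad j<K.$$

Let $\mathcal K$ be the convex cone defined by the following constraints, for both values of $\omega$:

$$\begin{pmatrix}x_{a-1}&x_a\\x_a&x_{a+1}\end{pmatrix}\succeq0,\qquad |a|\le2, \tag{6}$$

$$\|\Gamma^{\omega a-1}v^{a,\omega}\|^2\le zx_a,\qquad \big(\Gamma^{\omega a}v^{a,\omega}\big)_K^2\le zx_a,\qquad |a|\le3, \tag{7}$$

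$$\big(z,\ \Gamma^{15}p^{(1)},\ \Gamma^{-5}v^{a,\omega},\ w^{a,\omega},\ x_1+\mathbf 1^T\Gamma^{30}p^{(2)},\ x_a\big)\in\mathcal C_\Psi,\qquad -3\le a\le2, \tag{8}$$

$$\|\Gamma^{-1}w^{a,\omega}-\Gamma^{9}v^{a+1,\omega}\|^2\le zx_{a+1},\qquad -3\le a\le2. \tag{9}$$

By (1) and (2), these constraints form an LMI of order $O(q)$. The weights are chosen to make the cross terms of $\Psi$ negligible.

**Lemma 7.** *Suppose that $z=1$ and (7) holds. Then for every $\chi$, $j$, $a$, and $\omega$,*

$$\big|\Psi(\Gamma^{15}\theta,\Gamma^{-5}v^{a,\omega})_j-\gamma_j^{10}\theta_jv_j^{a,\omega}\big|\le\gamma_j^{1/2}s\sqrt{x_a}.$$

*Proof.* We have $\theta_f\le\gamma_f^2s$ by (5), and $|v_{f'}^{a,\omega}|\le\gamma_{f'}^4\sqrt{x_a}$ by (7). A cross term thus has absolute value at most $\gamma_f^{17}\gamma_{f'}^{-1}s\sqrt{x_a}$.

By Lemma 6, either $f'<f$ or $j<f$. In the first case $\gamma_f^{17}\le\gamma_{f'}$, and in the second $\gamma_f^{17}\le\gamma_j^{1/4}$. The number of cross terms is less than $q\le\gamma_j^{1/4}$. $\square$

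**Lemma 8.** *For every $\chi$, the cone $\mathcal K$ contains a point $\xi(\chi)$ of norm $\gamma_1^{O(1)}$ with $z=1$ and $x_a=s^{2a}$ for $|a|\le3$.*

*Proof.* Let $v_j^{a,\omega}$ equal $\theta_j^a$ if $\omega=\chi_j$, and zero otherwise. Let $w^{a,\omega}:=\Psi(\Gamma^{15}\theta,\Gamma^{-5}v^{a,\omega})$. Then $p_j^{(a)}=\theta_j^a$, and (6) is clear.

By (5), entry $j$ of the first vector in (7) is at most $\gamma_j^{-1/2}s^a$. Since $\sum_j\gamma_j^{-1}\le1$ and $t_K=1$, both parts of (7) hold. It follows that $\|\Gamma^{-5}v^{a,\omega}\|^2\le x_a$, so Lemma 5 gives (8).

Finally, $v_j^{a+1,\omega}=\theta_jv_j^{a,\omega}$. By Lemma 7, entry $j$ of the vector in (9) has absolute value at most $\gamma_j^{-1/2}s^{a+1}$, which proves (9). $\square$

### 4.2. The profile near each scale

We now show that the relaxation is tight, up to a constant factor, over a long range around each of the $J$ scales.

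**Theorem 9.** *For every $\xi\in\mathcal K$ and every scale $s$,*

$$z\le\max\Big\{4\min\{s^{-6}x_3,\ s^6x_{-3}\},\ \ \Lambda^{-1}\max\{s^{-6}x_3,\ s^6x_{-3}\}\Big\}. \tag{10}$$

*Proof.* Suppose that $z$ exceeds the second term, and normalize to $z=1$. We must show that $x_{\pm3}\ge s^{\pm6}/4$. By (6), the sequence $s^{-2a}x_a$ is convex in $a$. Hence

$$x_a\le\Lambda s^{2a},\qquad |a|\le3.$$

Let $\chi$ and $\theta$ belong to $s$, and define

$$E:=s^{-2}\Big(x_1+\sum_{j=1}^K\gamma_j^{30}\big(p_j^{(2)}-2\theta_jp_j^{(1)}+\theta_j^2\big)\Big).$$

For the tuples in (8) and $\hat u=\Gamma^{15}\theta$, the first factor on the right of (3) equals $s^2E$. In particular $E\ge0$. Put

$$\nu_j^{a,\omega}:=\theta_j^{-a}v_j^{a,\omega},\qquad \epsilon_j:=(1+\sqrt E)\,\gamma_j^{-4.8}.$$

First we show that $\nu_j^{a,\omega}$ hardly depends on $a$. Combining (9), (3), and Lemma 7, we obtain for $-3\le a\le2$

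$$\gamma_j^{10}\,\big|v_j^{a+1,\omega}-\theta_jv_j^{a,\omega}\big|\le\big(\gamma_j+\sqrt E+\gamma_j^{1/2}\big)\sqrt\Lambda\,s^{a+1}.$$

Here $\sqrt\Lambda\le\gamma_j^{1/16}$ by (4), and $(s/\theta_j)^{a+1}\le\gamma_j^{3.1}$ by (5). Therefore

$$|\nu_j^{a+1,\omega}-\nu_j^{a,\omega}|\le\epsilon_j. \tag{11}$$

Next take the sign $\omega=-\chi_j$ and the exponent $a=3\omega$. By (5), $(s/\theta_j)^a\le\gamma_j^{-2.9}$. Thus (7) yields

$$|\nu_j^{a,\omega}|\le\gamma_j^{-2}\sqrt\Lambda\,\gamma_j^{-2.9}\le\epsilon_j.$$

Using (11) and $\nu_j^{0,1}+\nu_j^{0,-1}=1$, we get for all $|a|\le3$

$$|\nu_j^{a,-\chi_j}|\le7\epsilon_j,\qquad |\nu_j^{a,\chi_j}-1|\le10\epsilon_j. \tag{12}$$

These estimates in turn bound $E$. For $a=1,2$ and $j<K$,

$$\theta_{j+1}^{-a}p_{j+1}^{(a)}=\nu_j^{a,\chi_j}+\gamma_j^{-2a\chi_j}\nu_j^{a,-\chi_j}.$$

By (12), this number differs from $1$ by at most $17\gamma_j^4\epsilon_j\le(1+\sqrt E)\gamma_j^{-1/2}$. The term $j=1$ in $E$ vanishes. Since $\theta_j\le\gamma_j^2s$ and $\gamma_{j-1}^{1/2}\ge\gamma_j^{64}$, we conclude that

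$$E\le\Lambda+3(1+\sqrt E)\sum_{j=2}^K\gamma_j^{34-64}\le\Lambda+1+\sqrt E.$$

Hence $\sqrt E\le\sqrt\Lambda+2$, and so $10\epsilon_K\le1/2$. Now (12) gives

$$\big(\Gamma^{\chi_Ka}v^{a,\chi_K}\big)_K=s^a\nu_K^{a,\chi_K}\ge s^a/2.$$

The second part of (7) implies $x_a\ge s^{2a}/4$, as required. $\square$

## 5. An instance with bounded integer data

The numbers $\gamma_j$ are doubly exponentially large. We generate their reciprocals inside a small LMI, use Lemma 5 to multiply by them, and then restore strict feasibility.

### 5.1. Generating the constants

Call a vector or matrix $c$ *available* if the single point $(c,\|c\|^2)$ is representable.

**Lemma 10.**

1. *There is an available $c\in\mathbb R^K$ with $c_1=1/2$ and $c_e^2/4\le c_{e+1}\le c_e^2$ for $e<K$.*
2. *There is a small, strictly feasible LMI with a bounded solution set, in which a variable $\varepsilon$ forms a $1\times1$ block and satisfies $\varepsilon\le2^{-2^K}$ at every solution.*

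*Proof.* Let $Y$ be a variable matrix of order $3q$, and let $Y_e$ be its entry in position $(\pi_0(e),\pi_2(e))$. Put

$$u:=(1/2,Y_1,\dots,Y_{K-1}),\qquad U:=M_{10}(u),\qquad V:=M_{12}(u).$$

The map $Y\mapsto U^TV/4$ sends $\{Y\mid\|u\|\le1\}$ into itself, preserves entrywise nonnegativity, and is $1/2$-Lipschitz. It therefore has a nonnegative fixed point $Y^*$, and on this set

$$\|4Y-U^TV\|\ge2\|Y-Y^*\|. \tag{13}$$

Let $c$ be the vector $u$ at $Y^*$, and put $c_{K+1}:=Y^*_K$. Then $\|c\|<1$ and $4c_{e+1}=\Phi(c,c)_e\ge c_e^2$.

For the upper bound, let $r:=\|(c_{e+1},\dots,c_{K+1})\|$, and let $c'$ be $c$ with all entries after the $e$th set to zero. By Lemma 6, the entries $e,\dots,K$ of $\Phi(c',c')$ are $c_e^2,0,\dots,0$. Also $\|\Phi(c,c)-\Phi(c',c')\|\le2r$. Hence $4r\le c_e^2+2r$, and $c_{e+1}\le c_e^2$.

We single out $Y^*$ by a device in the spirit of Finsler's lemma. With symmetric variables $F$ and $W$, impose

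$$\begin{pmatrix}F&-2V^T&4Y^T\\-2V&2I+2W&-2U\\4Y&-2U^T&I\end{pmatrix}\succeq0,\qquad W\succeq UU^T,\qquad \operatorname{tr}W\le1. \tag{14}$$

Write $\Delta:=W-UU^T$ and $F_0:=F-2V^TV+16Y^TY$. The quadratic form of the block matrix at $(k_0,k_1,k_2)$ is

$$2\|k_1-Vk_0\|^2+2\|k_2-U^Tk_1\|^2-\|4Yk_0-k_2\|^2+2k_1^T\Delta k_1+k_0^TF_0k_0. \tag{15}$$

Let $Y^\circ$ be $Y$ with $Y_1,\dots,Y_{K-1}$ set to zero. Since $\|Y\|^2=\|u\|^2-1/4+\|Y^\circ\|^2$, we have

$$\varphi:=\operatorname{tr}F+14\operatorname{tr}W+16\|Y^\circ\|^2-4=\operatorname{tr}F_0+14\operatorname{tr}\Delta.$$

The constraints (14) imply $\|u\|\le1$. Put $k_1=Vk_0$ and $k_2=U^Tk_1$ in (15), and sum over the coordinate vectors $k_0$. Together with (13), this gives

$$\varphi\ge4\|Y-Y^*\|^2+12\operatorname{tr}\Delta. \tag{16}$$

Conversely, at $Y=Y^*$ the Cauchy–Schwarz inequality gives

$$\|4Yk_0-k_2\|^2\le(1+\|c\|^2)\big(\|k_1-Vk_0\|^2+\|k_2-U^Tk_1\|^2\big).$$

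Thus $Y=Y^*$, $\Delta=F_0=0$ satisfies (14) with $\varphi=0$. Adding a small positive multiple of $I$ to $F$ and $W$ makes (14) strict.

For part 1, add the constraint $\varphi\le0$. By (16), it forces $u=c$ and $\operatorname{tr}W=\|c\|^2$.

For part 2, add instead $\varepsilon\ge0$ and $\varphi-Y_K^2+\varepsilon\le0$. This constraint is convex, because $Y_K$ is an entry of $Y^\circ$. The system is strictly feasible because $c_{K+1}>0$. It is bounded because $F,W\succeq0$. By (16),

$$\varepsilon\le Y_K^2-4(Y_K-c_{K+1})^2\le\tfrac43c_{K+1}^2\le2^{-2^K}.$$

Schur complements, as in (1), turn both systems into small LMIs after the denominator of $u_1$ is cleared. $\square$

### 5.2. Multiplying by the constants

Availability has three useful properties.

- **(R1)** It is preserved when entries are rearranged or zeros are inserted or deleted.
- **(R2)** If $\hat U$ is available and has order $O(q)$, then $V\mapsto\hat U^TV$ is representable. Indeed, by Lemma 5, $(1,\hat U,V,Z,\|\hat U\|^2,\beta)\in\mathcal C$ holds for some $\beta$ exactly when $Z=\hat U^TV$. Hence $v\mapsto c^Tv$ and $v\mapsto\Phi(c,v)$ are representable for available $c$.
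- **(R3)** If $c$ is available and $D$ is a representable diagonal map, then $Dc$ is available, since $\|Dc\|^2=c^T(D^2c)$. In particular, subvectors of $c$ are available.

Apply part 1 of Lemma 10 with $4q$ in place of $q$, obtaining $c_1,\dots,c_{16K}$. Set

$$\gamma_j:=1/c_{K+4+7(K-j)},\qquad G:=\gamma_1,\qquad \rho:=c_{9K},\qquad h_\delta:=c_{9K+2\delta},\quad \delta=1,\dots,q.$$

Then (4) holds, and

$$2^{-2^{O(K)}}\le\rho\le G^{-J},\qquad h_1\le\rho^4,\qquad h_{\delta+1}\le h_\delta^4.$$

Thus $\rho$ times any fixed power of $G$ tends to zero as $q$ grows.

**Lemma 11.** *There are a representable convex cone $\tilde{\mathcal K}$ and a vector $\xi^\circ$ with $\|\xi^\circ\|\le\rho^2$ and positive coordinate $z$, such that for $\|\xi\|\le1$,*

$$\xi\in\mathcal K\ \Rightarrow\ \xi+\xi^\circ\in\tilde{\mathcal K},\qquad \xi\in\tilde{\mathcal K}\ \Rightarrow\ \xi+\xi^\circ\in\mathcal K.$$

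*Proof.* Let $H$ multiply coordinate $e$ of a vector by $h_{\delta(e)}$. If the vector is written as a $q\times q$ matrix with rows indexed by $\delta$, then $H$ is multiplication by $\operatorname{Diag}(h)$. Hence $H$ is representable by (R1)–(R3).

With $\hat c:=\Gamma^{-1}\mathbf 1$, the vector $H\hat c$ is available. So the linear map

$$\Pi v:=H^{-2}\Phi(H\hat c,Hv)$$

is representable. By Lemma 6, $(\Pi v)_e$ consists of $v_e/\gamma_e$ and cross terms whose coefficients are at most $h_{\delta(e)+1}/h_{\delta(e)}^2\le\rho^4$. Therefore $\|\Pi-\Gamma^{-1}\|\le G\rho^4$, and $\Pi$ is invertible.

Define $\tilde{\mathcal K}$ by replacing $\Gamma$ with $\Pi^{-1}$ in the definition of $p^{(a)}$ and in (7)–(9). This uses a bounded number of copies of the graph of $\Pi$, so $\tilde{\mathcal K}$ is representable. For equal values of the variables, the LMI matrices given by (1), (2), and (6)–(9) for the two cones differ in norm by at most $G^{O(1)}\rho^4\|\xi\|$.

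Consider the point $\xi^1$ with $z=1$, $v^{0,\pm1}=\mathbf 1/2$, $x_a=2^{a^2}G^k$, and all other coordinates zero. In each copy of (1) and (2), let the auxiliary diagonal blocks be multiples of $I$ that use half of the allowed trace. Set the free entries of $Z$ to zero. The off-diagonal blocks have norm $G^{O(1)}$, independently of $k$. For a large enough absolute constant $k$, the LMI matrix of $\mathcal K$ is therefore at least $I/2$.

Adding $\xi^\circ:=\rho^3\xi^1$, with the corresponding auxiliary variables, gains $\rho^3I/2$. This exceeds the difference between the two matrices. $\square$

### 5.3. Strict feasibility

We can now state the construction in the form $(D)$.

**Theorem 12.** *For every sufficiently large $n$, there is a pair $(P)$, $(D)$ of order $n$ that satisfies the standing assumptions, has integer data of absolute value $O(1)$, and has optimal value zero. The matrix $S_y$ is block diagonal. Two of its $1\times1$ blocks are a variable $z$ and the gap $g=-b^Ty$, and some feasible point has $g=1/2$.*

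*Moreover, there are an integer $J=2^{\Theta(n^2)}$ and positive numbers $\rho,g_1,\dots,g_J$ such that, with $\Lambda=2^J$,*

$$\Lambda g_1\le1/\Lambda,\qquad g_i>\Lambda^2g_{i+1},\qquad \sigma<g_J/\Lambda,\qquad \log\log(\Lambda/g_J)=O(n^2),$$

*and the function $\zeta(t):=\max\{z\mid y\text{ feasible},\ g\le t\}$ satisfies*

$$\frac12\le\frac{\zeta(t)}{\sqrt{\rho g_i}\,\min\{1,t/g_i\}}\le20,\qquad t\in[g_i/\Lambda,\ \Lambda g_i],\quad i=1,\dots,J. \tag{17}$$

*Proof.* Let $s_1>\dots>s_J$ be the scales, and let $\chi^i$ be the sign vector of $s_i$. Put

$$g_i:=\rho s_i^{12},\qquad z_i:=\rho s_i^6=\sqrt{\rho g_i}.$$

These numbers are within a factor $G^{O(1)}$ of $\rho$. The stated bounds on the $g_i$, apart from the one involving $\sigma$, follow once $q$ is chosen proportional to $n$.

Consider the representable convex set

$$\Sigma:=\{\xi\in\tilde{\mathcal K}\mid\|\xi\|\le1,\ x_{-3}\le\rho\}.$$

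It contains $0$ and the point $\xi_*$ whose only nonzero coordinate is $x_3=1/2$. By Lemmas 8 and 11, it also contains $\xi_i:=\frac23z_i\xi(\chi^i)+\xi^\circ$, which has $0<x_3\le g_i$ and $z\ge z_i/2$.

In the other direction, apply (10) to $\xi+\xi^\circ$. For $\xi\in\Sigma$, this gives

$$x_3\le\Lambda g_i\ \Rightarrow\ z\le5z_i,\qquad x_3\le g_i/\Lambda\ \Rightarrow\ z\le5z_i/\Lambda. \tag{18}$$

Let $\mathcal L(y)\succeq0$ be the small LMI constructed for $\Sigma$. The points $0$, $\xi_*$, and $\xi_i$ have lifts $y$ of norm $O(1)$, for the following reasons. The variables in Lemma 10 have norm $O(1)$. Each use of (R2) adds only products of its arguments, and $H$ is a contraction. The vectors produced from these points by powers of $\Pi^{\pm1}$ have norm at most $\rho G^{O(1)}$. The remaining auxiliary blocks are bounded by their trace constraints. Fix an integer $R=O(1)$ such that these lifts satisfy $\|y\|^2<R$.

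We next make (18) stable under a perturbation of $\mathcal L$. Write either implication as $x_3\le t\Rightarrow z\le5\bar z$. Choose powers of two $t'\in[t,2t)$ and $z'\in(10\bar z,20\bar z]$. Since $\Sigma$ is convex and contains $0$, none of its points has $x_3\le t'$ and $z\ge z'$. Hence the compact set of all $(y,\varepsilon,Q)$ with

$$\mathcal L(y)+\varepsilon I=QQ^T,\qquad \|y\|^2\le R,\qquad 0\le\varepsilon\le1,\qquad x_3\le t',\qquad z\ge z'$$

has no point with $\varepsilon=0$. This quadratic system has $O(K)$ variables and constraints. After denominators are cleared, its coefficients are at most $2^{2^{O(K)}}$. By Lemma 1, it has no solution with $\varepsilon\le\varepsilon_0:=2^{-2^{\kappa^2K}}$, for a suitable absolute integer constant $\kappa$. We enlarge $\kappa$ so that also $\varepsilon_0<g_J/\Lambda$.

Let $(D)$ maximize $-x_3$ subject to

$$\mathcal L(y)+\varepsilon I\succeq0,\qquad \|y\|^2\le R,\qquad z\ge0,\qquad x_3\ge0,$$

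and to the LMI from part 2 of Lemma 10, with $\kappa q$ in place of $q$. The norm constraint is written as in (1). The total order is $O(q)$, so we may take $q$ proportional to $n$ and pad with an identity block.

A lift of $\xi_1$, together with a strictly feasible point from Lemma 10, is strictly feasible. The feasible set is bounded, so the coefficient matrices are linearly independent. The dual barrier problem therefore has a minimizer, and $X=\mu S^{-1}$ at that minimizer is strictly feasible for $(P)$. The lift of $0$ shows that the optimal value is zero.

That lift also gives an optimal solution with $\varepsilon>0$. Hence every optimal $S$ of maximal rank has the positive eigenvalue $\varepsilon\le\varepsilon_0$, and so $\sigma\le\varepsilon_0$.

We have shown that

$$\zeta(g_i)\ge z_i/2,\qquad \zeta(\Lambda g_i)\le20z_i,\qquad \zeta(g_i/\Lambda)\le20z_i/\Lambda.$$

The function $\zeta$ is nonnegative, concave, and nondecreasing on $[0,\infty)$. Thus $\zeta(t)/t$ is nonincreasing, and these three bounds imply (17). $\square$

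**Theorem 13.** *In the instance of Theorem 12, the eigenvalue $z(\mu)$ of $S(\mu)$ has a $\Lambda$-turn at each of the $J=2^{\Theta(n^2)}$ values $\mu=g_i/n$. The corresponding intervals are pairwise disjoint.*

*Proof.* The duality gap is $n\mu$ and the optimal value is zero. Hence $g(\mu)\le n\mu$ and $C\bullet X(\mu)\le n\mu$. The first inequality gives $z(\mu)\le\zeta(n\mu)$.

Let $y'$ be feasible, with blocks $z'$ and $g'\le n\mu$. Since $X(\mu)=\mu S(\mu)^{-1}$ is block diagonal,

$$\mu z'/z(\mu)\le X(\mu)\bullet S_{y'}=C\bullet X(\mu)+g'\le2n\mu.$$

Thus $\zeta(n\mu)/(2n)\le z(\mu)\le\zeta(n\mu)$. The claim follows from (17), with $\bar z=\sqrt{\rho g_i}/(4n)$. $\square$

## 6. Iteration bounds for approximate centers

Iterates need not lie on the central path, and a method may use another barrier. We therefore use a notion of centrality adapted from the max central path of [2].

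**Definition 14.** *Let $\tau\ge1$. A strictly feasible $y$ is $\tau$-central if $S_{y'}\preceq\tau S_y$ for every feasible $y'$ with $b^Ty'\ge b^Ty$. The set $\mathcal W(\tau)$ consists of all symmetric matrices $S$ such that $\tau^{-1}S_y\preceq S\preceq\tau S_y$ for some $\tau$-central $y$.*

Matrices in $\mathcal W(\tau)$ need not satisfy the linear constraints. The next lemma shows that the definition covers the usual wide neighborhoods, including the one in [11].

**Lemma 15.**

1. *If $(X,y,S)$ is strictly feasible and $\lambda_{\min}(XS)\ge X\bullet S/(n\tau)$, then $y$ is $n\tau$-central.*
2. *Every point on the central path of a $\vartheta$-self-concordant barrier for the feasible set of $(D)$ is $(1+\sqrt\vartheta)^2$-central.*

*Proof.* Let $y'$ be feasible with $b^Ty'\ge b^Ty$.

In part 1, we have $X\bullet S_{y'}\le X\bullet S$ and $X\succeq\frac{X\bullet S}{n\tau}S^{-1}$. Hence $S^{-1}\bullet S_{y'}\le n\tau$, which gives the claim.

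In part 2, the gradient of the barrier at $y$ is a positive multiple of $b$. By Theorem 4.2.5 in [12], the local norm of $y'-y$ is at most $r:=\vartheta+2\sqrt\vartheta$. The Dikin ellipsoid is feasible, so $y-(y'-y)/r$ is feasible. This means that $S_{y'}\preceq(1+r)S_y$. $\square$

Say that a continuous arc of matrices has *complexity at most $D$* if every polynomial of degree at most two in the entries changes sign at most $D$ times along it. Three examples are relevant:

- A polynomial arc of degree $p$ has complexity at most $2p$.
- An arc $\sum_{k=1}^pt^{a_k}S_k$, $t>0$, with arbitrary real exponents, has complexity at most $(p+1)^2$ by Descartes' rule of signs.
- A geodesic $S^{1/2}e^{rW}S^{1/2}$ is of the preceding form, with $t=e^r$ and $p=n$.

**Theorem 16.** *Consider the instance of Theorem 12, and let $\tau\le2^{J/13}$. Suppose that a continuous curve in $\mathcal W(\tau)$ starts with diagonal entry $g\ge1/\Lambda$ and ends with $g\le g_J/\Lambda$. If it is a concatenation of arcs of complexity at most $D$, then it has at least $2J/(D+1)$ arcs.*

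*Proof.* A $\tau$-central point satisfies $\zeta(g)/\tau\le z\le\zeta(g)$. Changing the argument of $\zeta$ by a factor of at most $\tau$ changes its value by at most that factor. Hence the diagonal entries $z$ and $g$ of any matrix in $\mathcal W(\tau)$ satisfy

$$\tau^{-3}\zeta(g)\le z\le\tau^2\zeta(g).$$

By (17), at $g=g_i$ we have

$$z^2/g\ge\rho/(4\tau^6)>\rho/\sqrt\Lambda,$$

whereas at $g=g_i/\Lambda$ we have

$$z^2/g\le400\tau^4\rho/\Lambda<\rho/\sqrt\Lambda.$$

Take the first points at which the curve reaches the levels

$$g_1>g_1/\Lambda>g_2>\dots>g_J>g_J/\Lambda.$$

The polynomial $z^2-\rho g/\sqrt\Lambda$ alternates in sign at these $2J$ points. One arc can contain at most $D+1$ of them. $\square$

**Corollary 17.** *Apply a path-following method to the instance of Theorem 12, starting from the analytic center of the dual feasible set or from any point with $g\ge1/\Lambda$. Suppose that its steps are arcs of complexity $2^{o(n^2)}$ contained in $\mathcal W(\tau)$, where $\tau\le2^{J/13}$. Then it needs $2^{\Omega(n^2)}$ steps to reduce $g$ to $\epsilon:=g_J/\Lambda$. Here $\epsilon>\sigma$ and $\log\log(1/\epsilon)=O(n^2)$.*

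*Proof.* At the analytic center, $S^{-1}\bullet S_{y'}=n$ for every feasible $y'$. Since $g=1/2$ is attained, the center has $g\ge1/(2n)\ge1/\Lambda$. Apply Theorem 16. $\square$

*Remark 18.* A feasible primal-dual pair with $X\bullet S/n<\sigma^2/n^2$ has $g<\sigma$. All of these steps therefore precede the point at which the bounds of [11] separate $B$ from $N$.

## 7. Concluding remarks

Under the standing assumptions, an eigenvalue on the central path of an SDO problem of order $n$ has $2^{\Theta(n^2)}$ turns in the worst case. Bounded integer data suffice for the lower bound. By Theorem 4, blocks of order proportional to $n$ are necessary for it. The turns force $2^{\Omega(n^2)}$ iterations on the methods of Corollary 17, however fast those methods converge in the end.

The turns occur at doubly exponentially small values of $\mu$, so the result is consistent with the usual $O(\sqrt n\log(1/\epsilon))$ bound. It says nothing about algorithms whose steps leave the neighborhoods $\mathcal W(\tau)$, and it does not settle the complexity of exact SDO. Our instances have $m=\Theta(n^2)$. The worst-case number of turns for smaller $m$ is not determined here.
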